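# Polynomial mixing of the Gibbs sampler for normal mixtures with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the convergence time of the standard Gibbs sampler for a finite mixture of multivariate normals with unknown means, covariances and mixing probabilities. Let $T$ be the sample size, $m$ the number of components, $d_\omega$ the fixed number of parameters in one component, and $a$ the Dirichlet hyper-parameter. Suppose that the data, means, precisions and covariances obey fixed bounds and that the prior density of a component is bounded away from zero. If $a>d_\omega-1$ and $T^\gamma\le m\le T$ for some $\gamma>1/2+d_\omega/(2a+2)$, then for large $T$ the sampler is within $e^{-T}$ of the posterior in total variation after $T^{a/2+6}$ iterations. This holds for every such data set and every starting value. It follows from a theorem for general kernels, in which the exponent required of $m$ cannot be lowered by more than $1/(2a+2)$. With more components the parameter space may grow, and the sampler then estimates in polynomially many iterations any density that has sufficiently many moments.

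*Keywords:* Mixture of normal distributions; Gibbs sampler; Spectral gap; Label switching; Bayesian conditional density estimation

## 1. Introduction

In this paper, we ask when the posterior of a finite mixture of multivariate normals (FMMN) can be computed by the Gibbs sampler in polynomially many iterations. We show that it can when the parameter space is compact, the data are bounded, the Dirichlet hyper-parameter is large enough, and the number of components grows somewhat faster than the square root of the sample size. The data need not come from the model, the components need not be separated, and the starting value is arbitrary.

The question comes from Norets and Pelenis (2012). They propose estimating conditional distributions through an FMMN model for the joint distribution, and one of their main arguments is that this model is easy to estimate by MCMC. They use up to a hundred components and advise a Dirichlet hyper-parameter above one. They also observe that the sampler may fail to switch labels, and they rely on Geweke (2007) for the view that this is harmless. Their consistency theorems concern the exact posterior. Whether those theorems describe the output of the sampler depends on its convergence time, about which there have long been serious doubts (Celeux et al., 2000).

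Our answer depends on the number of components $m$ relative to the sample size $T$. Suppose that neighborhoods of radius $T^{-1/2}$ have prior probability at least $T^{-b}$, and let $a>1$ be the Dirichlet hyper-parameter. For kernels that are bounded above and below and approximately of low rank, the sampler with $T^\gamma\le m\le T$ mixes in polynomial time if

$$\gamma>\frac12+\frac{b}{a+1}.$$

Convergence holds for the labeled parameters, so it includes label switching. If instead $m\le T^\gamma$ with

$$\gamma<\min\Big\{1,\ \frac12+\frac{b-1/2}{a+1}\Big\},$$

no polynomial bound holds under the same assumptions, even for label invariant quantities. Both exponents approach $1/2$ as $a$ increases.

The results have limits. The dimension is fixed, the conjugate prior has to be truncated, and we count iterations that use exact conditional draws. The polynomial bound is too large to guide the choice of a run length. The counterexamples use finitely supported priors.

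Section 2 describes the model and Section 3 the sampler. Section 4 reviews earlier work and states the convergence results. Section 5 applies them to density estimation. Proofs are in the Appendix.

## 2. Finite mixture model

The observations $y_1,\dots,y_T$ are modeled as independent draws from

$$p(y|\theta)=\sum_{j=1}^m\alpha_j\,\phi(y;\omega_j),\qquad \theta=(\alpha,\omega_1,\dots,\omega_m).$$

Under the prior, $\alpha$ is Dirichlet$(a,\dots,a)$ and, independently, the $\omega_j$ are i.i.d. from a distribution $\pi$ on a set $\Omega$. The general theory allows any positive kernel $\phi$ that is bounded in $\omega$. The data enter only through

$$k_t(\omega)=\frac{\phi(y_t;\omega)}{\sup_{\omega'\in\Omega}\phi(y_t;\omega')}\in(0,1].$$

We measure distances in $\Omega$ by $\rho(\omega,\omega')=\max_t|\log k_t(\omega)-\log k_t(\omega')|$.

### 2.1. Continuous observables

In the FMMN model, $\omega=(\mu,H)$ and $\phi(\cdot;\omega)$ is the normal density on $\mathbb R^d$ with mean $\mu$ and precision $H$. A component has $d_\omega=d(d+3)/2$ parameters. As in the theory of Norets and Pelenis (2012), the parameter space is compact. For $L\ge2$ we put

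$$\Omega_L=\{(\mu,H):\ \|\mu\|\le L,\ \text{all eigenvalues of }H\text{ lie in }[1/L,L]\}.$$

### 2.2. Discrete components in observables

A discrete variable records which interval of a fixed finite partition of $\mathbb R$ contains a latent normal coordinate. All intervals have positive length. The kernel $\phi(y;\omega)$ is then the normal density integrated over the observed intervals, and $d$ counts both continuous and latent coordinates.

## 3. Estimation method

The sampler of Diebolt and Robert (1994) introduces allocations $s=(s_1,\dots,s_T)\in\{1,\dots,m\}^T$. Write $T_j=\#\{t:s_t=j\}$. One iteration has two blocks.

1. Draw the $s_t$ independently, with $P(s_t=j|\theta)\propto\alpha_jk_t(\omega_j)$.
2. Draw $\alpha$ from Dirichlet$(a+T_1,\dots,a+T_m)$ and, independently, each $\omega_j$ from the distribution proportional to $\prod_{t:s_t=j}k_t(\omega)\,\pi(d\omega)$.

Let $K$ be the resulting transition kernel for $\theta$. Except in Section 5 and its proof, the data are fixed and $P$, $E$ and $\operatorname{Var}$ refer to the posterior. The operator $Kf=E[E(f|s)|\theta]$ is self-adjoint and positive semi-definite (Liu et al., 1994). Its spectral gap is

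$$\operatorname{gap}(K)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \mathcal E(f)=E\operatorname{Var}(f(\theta)|s),$$

where the infimum is over non-constant square integrable $f$.

## 4. Convergence of the Gibbs sampler

### 4.1. Existing results

Diebolt and Robert (1994) deduce geometric convergence from the finiteness of the space of allocations. Their argument gives no polynomial bound in $T$. Tosh and Dasgupta (2014) construct data sets on which a collapsed sampler with few components mixes slowly. Ascolani et al. (2026) compare the standard samplers with a non-reversible one and derive scaling limits for the case in which the target is the prior.

Polynomial bounds are available for specially designed algorithms. Mou et al. (2019) treat a reflected Metropolis algorithm for symmetric two-component mixtures. The preprint arXiv:2612.29319 designs localized Gibbs samplers for Gaussian mixtures that need not be clusterable, in a setting with few components relative to the dimension. We know of no earlier polynomial bound for the sampler of Section 3 that covers unknown multivariate means and covariances, arbitrary bounded data and arbitrary starting values.

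Our proof builds on several earlier ideas. Wang (2024) and Chewi et al. (2024) prove rapid mixing of interacting diffusions whose energy is convex in the empirical measure, as the negative mixture log likelihood is. Their assumptions ensure that one particle mixes well in every environment, whereas a mixture component can be trapped in a deep well. To exclude such environments we study distributions that are nearly stationary under local moves, in the spirit of Liu et al. (2024). We also use the local-to-global argument of Alev and Lau (2020) and Anari et al. (2020), and the gradient function of Lindsay (1983). For fixed $m$, Rousseau and Mengersen (2011) showed that a large Dirichlet hyper-parameter spreads weight over redundant components.

### 4.2. Theoretical results

We first give the result for general kernels, then specialize it to FMMN, and then show that many components are needed.

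**Theorem 1.** *Fix $a>1$, $b>0$ and $\gamma$ with*

$$\frac12+\frac b{a+1}<\gamma\le1.\tag{1}$$

*There are $c>0$ and $T_0$, depending only on $(a,b,\gamma)$, with the following property. Let $T\ge T_0$, $T^\gamma\le m\le T$ and $R=T^c$. Suppose that*

1. *$\pi\{\omega':\rho(\omega,\omega')\le T^{-1/2}\}\ge T^{-b}$ for every $\omega\in\Omega$;*
2. *there are a subspace $V\subset\mathbb R^T$ of dimension at most $R$ and a measurable map $\tilde k:\Omega\to V$ with $|\tilde k_t(\omega)-k_t(\omega)|\le T^{-2}$ for all $t$ and $\omega$;*
3. *either* (i) *$k_t(\omega)\ge1/R$ for all $t$ and $\omega$, or* (ii) *$m\ge T/R$ and $\pi\{\omega':\rho(\omega,\omega')\le1/4\}\ge1/R$ for every $\omega$.*

*Then $\operatorname{gap}(K)\ge T^{-a/2-4}$. With $\underline k=\inf_{t,\omega}k_t(\omega)$, for every starting value $\theta^0$ and every $n\ge0$,*

$$\|K^{n+1}(\theta^0,\cdot)-P\|_{TV}\le(2T/\underline k)^{T/2}\exp(-nT^{-a/2-4}).\tag{2}$$

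Condition 2 is a consequence of analyticity for normal kernels. Condition 3(i) suits a fixed parameter space, and condition 3(ii) allows the component variances to shrink polynomially.

The square root has a simple source. Moving a component whose mixing probability is well below $T^{-1/2}$ changes the log likelihood almost linearly. Such components interact weakly, and concavity makes the interaction repulsive. The main difficulty is to show that the sampler cannot remain in states where some component is heavier. Inequality (1) is used for this.

**Corollary 1.** *Consider the FMMN model. Fix $d$, $a>d_\omega-1$ and $b_0>0$. Suppose that $\Omega=\Omega_L$, that $\|y_t\|\le L$ for all $t$, and that $\pi$ has Lebesgue density at least $L^{-b_0}$ on $\Omega_L$. There is $c_1\in(0,1/4)$, depending only on $(d,a,b_0)$, for which the following holds. Assume that either*

(a) *$L$ is fixed and $T^\gamma\le m\le T$ for a fixed $\gamma>1/2+d_\omega/(2a+2)$, or*

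(b) *$L\le T^{c_1}$ and $T^{1-c_1}\le m\le T$.*

*Then, for all $T$ above a bound that does not depend on the data, $\operatorname{gap}(K)\ge T^{-a/2-4}$ and*

$$\sup_{\theta^0}\|K^n(\theta^0,\cdot)-P\|_{TV}\le e^{-T}\qquad\text{for all }n\ge T^{a/2+6}.$$

Case (a) covers every Normal–Wishart prior truncated to $\Omega_L$. Case (b) covers, for example, the truncated Normal–Wishart density proportional to $|H|^{(\nu_0-d)/2}\exp\{-\mu'H\mu/(2L^3)-\operatorname{tr}H/(2L)\}$ with $\nu_0$ fixed. For $d=1$ the requirement on the Dirichlet hyper-parameter is $a>1$.

**Corollary 2.** *Case* (a) *of Corollary 1 also holds for the kernel of Section 2.2, provided that the continuous part of each $y_t$ has norm at most $L$.*

The next theorem shows that the exponent in (1) is nearly the best possible under conditions 1–3.

**Theorem 2.** *Fix $a>1$, $b>0$, $r>0$ and*

$$0<\gamma<\min\Big\{1,\ \frac12+\frac{b-1/2}{a+1}\Big\}.$$

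*There is an integer $N$ with the following property. For every large multiple $T$ of $N$ and every $m$ with $N<m\le T^\gamma$, there are data on the unit circle of $\mathbb R^2$ and an FMMN prior on a finite set $\Omega\subset\Omega_4$ such that*

1. *conditions 1, 2 and 3*(i) *of Theorem 1 hold with $R$ independent of $T$;*
2. *some non-constant label invariant function $f$ satisfies $\mathcal E(f)\le T^{-r}\operatorname{Var}f$.*

In these examples one normal distribution and a ring of $N$ normals fit the data almost equally well. The posterior prefers to give the ring some weight, but an incomplete ring is heavily penalized. The sampler has to assemble all of it before it gains anything.

## 5. Application to joint and conditional density estimation

We now let the data be random and obtain a consistency result for the output of the sampler itself. It needs no Kullback–Leibler support condition.

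**Theorem 3.** *Take the model and prior of Corollary 1 with $m=\lceil T^{1-c_1}\rceil$ and $L=T^{c_1/6}$. Let the $y_t$ be i.i.d. with any density $f_0$ on $\mathbb R^d$ that has a finite moment of order $12/c_1$. Let $\theta^n$ be the draw at iteration $n\ge T^{a/2+6}$, from any starting value. Then, for large $T$,*

$$\mathbb E\,\|p(\cdot|\theta^n)-f_0\|_1\le C\big(\Delta_T^{1/2}+T^{-c_1/8}\big),\qquad \Delta_T=\|f_0*N(0,L^{-1}I)-f_0\|_1.$$

*The expectation is over the data and the sampler, and $C$ does not depend on $T$, $n$ or the starting value.*

For every density, $\Delta_T\to0$. If $\|f_0(\cdot+v)-f_0\|_1=O(\|v\|^\beta)$ for some $\beta\in(0,1]$, the bound is a negative power of $T$. A given accuracy then requires polynomially many observations and iterations, although the rate is far from minimax.

The bound extends to conditional densities, because

$$\int\|p(\cdot|y_{-1},\theta)-f_0(\cdot|y_{-1})\|_1\,f_0(y_{-1})\,dy_{-1}\le2\|p(\cdot|\theta)-f_0\|_1,$$

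where $y_{-1}$ denotes the covariates. By convexity it also holds for averages over draws taken after iteration $T^{a/2+6}$. These averages are the simulation estimates of the predictive densities studied by Norets and Pelenis (2012).

## Appendix. Proofs

### A.1. General kernels

**Proof** (Theorem 1). Choose $\kappa>0$ with $(a+1)(\gamma-1/2-2\kappa)\ge b+\kappa$, and put

$$\eta=T^{-1/2+2\kappa},\qquad W=T^{1/2-\kappa},\qquad W_0=\frac{8(1+a)T}{m},\qquad \Lambda=\frac T{R^{a+3}}.$$

Constants $C$ depend only on $(a,b,\gamma)$, and $X\lesssim Y$ means $X\le CR^CY$. We take $c$ small enough for the finitely many requirements below, and then $T$ large. In particular,

$$(W_0\eta)^{a+1}T^b\le CT^{-\kappa},\qquad \eta,\ \ W_0\eta,\ \ \frac1{W\eta},\ \ \frac W{\Lambda\eta},\ \ \frac T{(\Lambda\eta)^2}\ \longrightarrow0.\tag{3}$$

*Unnormalized weights.* Let $x_j=(w_j,\omega_j)$ and $\nu=\text{Gamma}(a,1)\otimes\pi$. Give $(x,s)$ the law proportional to

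$$\prod_tw_{s_t}k_t(\omega_{s_t})\prod_j\nu(dx_j).$$

Put $|w|=\sum_jw_j$ and $\alpha=w/|w|$. Then $(\theta,s)$ has the posterior law, and $|w|\sim\text{Gamma}(T+am,1)$ is independent of it. Given $s$, all the $w_j$ and $\omega_j$ are independent, $w_j\sim\text{Gamma}(a+T_j,1)$, and $\omega_j\sim\pi$ if $T_j=0$. Define

$$\lambda_t(x)=\sum_jw_jk_t(\omega_j),\quad \underline\lambda(x)=\min_t\lambda_t(x),\quad D(\omega;x)=\sum_t\frac{k_t(\omega)}{\lambda_t(x)},\quad \bar D(x)=\sup_\omega D(\omega;x).$$

The law of $x$ is proportional to $\prod_t\lambda_t(x)\prod_j\nu(dx_j)$. We use the same notation for $x_{-j}$, the configuration without component $j$.

Fix $j$ and $x_{-j}$, and let $u_t(\omega)=k_t(\omega)/\lambda_t(x_{-j})$. The conditional law of $x_j$ is $q/Z_j$, where $Z_j$ is the total mass of

$$q(dw,d\omega)=\prod_t\big(1+wu_t(\omega)\big)\,\nu(dw,d\omega)=q_\omega(dw)\,\pi(d\omega).$$

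Note that $q\ge\nu$.

Let $f=f(\theta)$ satisfy $Ef^2=1$. Write $\mathcal E=\mathcal E(f)$ and $P_f(U)=E[f^21_U]$. Regarding $f$ as a function of $x_j$, let $\bar f(\omega)$ be its mean under the normalized $q_\omega$, let $f_\nu$ be its mean under $\nu$, and put

$$e_j=\int(f-\bar f)^2dq+\int(f-f_\nu)^2d\nu.$$

Lemma 1 below shows that

$$E\operatorname{Var}(f|x_{-j},\omega_j)\le E[e_j/Z_j]\le2T^2\mathcal E.\tag{4}$$

Since $q\ge\nu$, we have $\int(\bar f-f_\nu)^2d\pi\le2e_j$. Hence, if $M\ge1$ and every $\omega$-section of a set $U$ has $q_\omega$-mass at most $M$,

$$\int_U(f-f_\nu)^2dq\le6Me_j.\tag{5}$$

Also, splitting $f$ into $E(f|\mathcal F)$ and a remainder shows that, for any $\sigma$-field $\mathcal F$,

$$P(U|\mathcal F)\le\epsilon\ \text{ a.s.}\quad\Longrightarrow\quad P_f(U)\le2\epsilon+2E\operatorname{Var}(f|\mathcal F).\tag{6}$$

Steps 1–3 show that, when $\mathcal E$ is small, $P_f$ concentrates on

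$$G=\{\underline\lambda(x)\ge\Lambda,\ \bar D(x)\le1-\eta,\ \max_jw_j\le W\}.$$

*Step 1: every observation is covered.* Let $A=\{|w|\le mW_0/4,\ \underline\lambda(x)\ge\Lambda\}$. We claim that

$$P_f(A^c)\lesssim T^{-a}+T^2\mathcal E.\tag{7}$$

Since $|w|$ is independent of $f$, the event $T/2\le|w|\le mW_0/4$ fails with $P_f$-probability exponentially small in $T$. Under condition 3(i), $\underline\lambda\ge|w|/R$, and (7) follows.

Assume condition 3(ii), so that $W_0\le CR$. A maximal set of points at mutual $\rho$-distances above $1/2$ has at most $R$ elements. Its Voronoi cells partition $\Omega$, have diameter at most one, and have prior probability at least $1/R$.

Call component $j$ *free* if $w_j\le W_0$ and $D(\omega_j;x_{-j})\le1+1/W_0$. Let $F$ be the event that at least $m/4$ components are free. To bound $P_f(F^c)$, we discard three groups of components.

- When $|w|\le mW_0/4$, at most $m/4$ components have $w_j>W_0$.
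- Given $s$, the events $\{w_j<1/20\}$ are independent and have probability at most $1/20$. By Hoeffding's inequality and (6), at most $m/8$ of them occur, outside a set of $P_f$-probability at most $2e^{-m/100}+2\mathcal E$.
- Call a cell sparse if it contains fewer than $m/(8R)$ components of weight at least $1/20$. Sparse cells contain at most $m/8$ such components in total.

At least $m/2$ components remain. For each of them, the other components in its cell give $\lambda_t(x_{-j})\ge k_t(\omega_j)\,m/(CR)$ for all $t$. So it is either free or the event

$$F_j=\{w_j\le W_0,\ \max_tu_t(\omega_j)\le R^3/T,\ D(\omega_j;x_{-j})>1+1/W_0\}$$

occurs. The last two conditions depend only on $(x_{-j},\omega_j)$. They imply that $e^{-w}\prod_t(1+wu_t)$ is non-decreasing for $w\le T/(R^3W_0)$. Therefore

$$P(F_j|x_{-j},\omega_j)\le(R^3W_0^2/T)^a\lesssim T^{-a}.$$

By (4) and (6), $P_f(F_j)\lesssim T^{-a}+T^2\mathcal E$. Markov's inequality, applied to the number of $F_j$ that occur, gives $P_f(F^c)\lesssim T^{-a}+T^2\mathcal E$.

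Now fix a cell $\Omega'$. Let $U=[1,2]\times\Omega'$, so that $\nu(U)\ge1/(CR)$, and let $N(x)$ count the components in $U$. Given $x_{-j}$, let $U'$ be the set of values of $x_j$ that make $j$ free. Its sections have $q_\omega$-mass at most $CW_0^a$, because $\prod_t(1+wu_t)\le e^{wD(\omega;x_{-j})}$. By (5) and the bound $f_\nu^2\,\nu(U)\le2e_j+2\int_Uf^2dq$,

$$\int_{U'}f^2dq\le CW_0^a(e_j+f_\nu^2)\le CR^{a+1}\Big(e_j+\int_Uf^2dq\Big).$$

Multiply by $1\{N(x_{-j})\le l\}/Z_j$, take expectations, and sum over $j$. This yields

$$\frac m4P_f\big(F\cap\{N\le l\}\big)\le CR^{a+1}\big[mT^2\mathcal E+(l+1)P_f(N\le l+1)\big].$$

For $l\le7\Lambda$ we have $4CR^{a+1}(l+1)/m\le1/2$, so

$$P_f(N\le l)\le\tfrac12P_f(N\le l+1)+P_f(F^c)+CR^{a+1}T^2\mathcal E.$$

Iterating $\lfloor3\Lambda\rfloor$ times from $l=\lceil3\Lambda\rceil$ gives $P_f(N\le3\Lambda)\lesssim T^{-a}+T^2\mathcal E$. For each $t$, some cell has $k_t\ge1/3$ throughout. A union bound over the cells proves (7).

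*Step 2: the gradient stays below one.* For $0\le l\le\bar l=\lceil2/\kappa\rceil$, let

$$B_l=\{|w|\le mW_0/4+2l/\eta,\ \ \underline\lambda(x)\ge2^{-l}\Lambda,\ \ \bar D(x)>1-2^l\eta\}.$$

Fix $l<\bar l$. Let $S_j$ be the event that $x_{-j}$ satisfies the conditions defining $B_l$, with $2^{-l-1}\Lambda$ in place of $2^{-l}\Lambda$. Put $I_0=(0,W_0]$ and $I_1=[1/\eta,2/\eta]$. Removing a component increases $\bar D$. On $S_j$, adding a component with weight in $I_1$ multiplies each $\lambda_t$ by $1+o(\eta)$, by (3). Hence

$$B_l\cap\{w_j\in I_0\}\subset S_j,\qquad S_j\cap\{w_j\in I_1\}\subset B_{l+1}.\tag{8}$$

Fix $x_{-j}\in S_j$ and write $D(\omega)=D(\omega;x_{-j})$. For $w\le2/\eta$, (3) gives $w^2\sum_tu_t^2=o(1)$. On this range the density of $q_\omega$ is therefore within constant factors of $w^{a-1}e^{w(D(\omega)-1)}$.

Let $\Omega^+=\{\omega:D(\omega)>1-2^{l+1}\eta\}$. It contains the $\rho$-ball of radius $T^{-1/2}$ around any point with $D>1-2^l\eta$. By condition 1, $\pi(\Omega^+)\ge T^{-b}$. With $z_i(\omega)=q_\omega(I_i)$, the density estimate gives

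$$z_0\le C(W_0\eta)^az_1\ \text{ and }\ z_1\ge\eta^{-a}/C\ \text{ on }\Omega^+,\qquad z_0\le CW_0^a\ \text{ off }\Omega^+.$$

Using $\int(\bar f-f_\nu)^2d\pi\le2e_j$, we obtain

$$\int z_0\bar f^2d\pi\le C(W_0\eta)^a\int z_1\bar f^2d\pi+CW_0^a(f_\nu^2+e_j),$$

$$T^{-b}f_\nu^2\le2\int_{\Omega^+}\bar f^2d\pi+4e_j\le C\eta^a\int z_1\bar f^2d\pi+4e_j.$$

Each of $\int z_i\bar f^2d\pi$ and $\int_{w\in I_i}f^2dq$ is at most twice the other plus $2e_j$. Combining these bounds,

$$\int_{w\in I_0}f^2dq\le C(W_0\eta)^aT^b\int_{w\in I_1}f^2dq+CW_0^aT^be_j.$$

Multiply by $1_{S_j}/Z_j$, take expectations, and sum over $j$. On $B_l$ and $B_{l+1}$ we have $|w|\le mW_0/2$. So at least $m/2$ weights lie in $I_0$, and at most $mW_0\eta/2$ lie in $I_1$. By (3), $W_0^aT^b\le CT^{(a+1)/2}$. Together with (4) and (8), this gives

$$P_f(B_l)\le C(W_0\eta)^{a+1}T^b\,P_f(B_{l+1})+CT^{(a+5)/2}\mathcal E.$$

The first coefficient is at most $CT^{-\kappa}$. After $\bar l$ iterations,

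$$P_f\big(A\cap\{\bar D>1-\eta\}\big)=P_f(B_0)\le CT^{-2}+CT^{(a+5)/2}\mathcal E.\tag{9}$$

*Step 3: no component is heavy.* Let $U_j=\{w_j>W,\ \underline\lambda(x)\ge\Lambda,\ \bar D(x)\le1-\eta\}$. Given $(x_{-j},\omega_j)$, the density $h$ of $w_j$ satisfies

$$(\log h)'(w_j)=(a-1)/w_j-1+D(\omega_j;x).$$

Start at a point of $U_j$ and lower $w_j$ by at most $W/2$. Each $\lambda_t$ changes by a factor $1-o(\eta)$, and $1/w_j=o(\eta)$. The derivative thus stays below $-\eta/2$, so $h(w_j)\le e^{-T^\kappa/4}h(w_j-W/2)$ on $U_j$. It follows that $P(U_j|x_{-j},\omega_j)\le e^{-T^\kappa/4}$.

Apply (4) and (6) to each $U_j$, sum over $j$, and add (7) and (9). The result is

$$P_f(G^c)\lesssim T^{-\min(a,2)}+T^{(a+5)/2}\mathcal E.\tag{10}$$

The choice $f\equiv1$ is allowed. Since $a>1$, it gives, for small $c$,

$$P(G^c)\le1/T.\tag{11}$$

*Step 4: mixing on $G$.* Let $\psi:\mathbb R\to\mathbb R$ equal $-\log v$ for $v\ge1/4$ and satisfy $\psi''(v)=\max(v,1/4)^{-2}$ everywhere. Put $\Psi(v)=\sum_t\psi(v_t)$ and $\Phi(x_j)=w_j\tilde k(\omega_j)/\Lambda$. Let $\nu_W$ be $\nu$ conditioned on $w\le W$, and define

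$$\tilde P(dx)\propto\exp\Big\{-\Psi\Big(\sum_j\Phi(x_j)\Big)\Big\}\prod_j\nu_W(dx_j).\tag{12}$$

For small $c$, we have $\|\Phi\|_\infty\le2W/\Lambda\le T^{-1/2-\kappa/2}$ and $\dim V\le T^{\kappa/16}$. Lemma 2 below therefore applies to $\tilde P$.

Let $G^+=\{\max_jw_j\le W,\ \underline\lambda\ge\Lambda/2\}$. On this set, replacing $k$ by $\tilde k$ changes each $\lambda_t$ by at most $mWT^{-2}\le T^{-1/2}$. It thus changes $\prod_t\lambda_t$ by a factor $1+o(1)$. So $d\tilde P/dP$ is within a factor of two of some constant on $G^+$.

Let $g=f1_G$. Under $\tilde P$, the function $g-E(g|x_{-j})$ vanishes outside $G^+$, because there $\underline\lambda<\Lambda/2$ and no value of $x_j$ puts $x$ in $G$. Conditional means minimize mean squared error. Lemma 2 and the density comparison therefore give

$$\inf_{z\in\mathbb R}E[(g-z)^21_G]\le8\sum_jE\operatorname{Var}(g|x_{-j}).\tag{13}$$

If some value of $x_j$ puts $x$ in $G$, then $\bar D(x_{-j})\le(1-\eta)/(1-W/\Lambda)\le1-\eta/2$. In that case every $q_\omega$ has total mass at most $(2/\eta)^a$. For all other $x_{-j}$, $\operatorname{Var}(g|x_{-j})=0$. By (4) and (5),

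$$E\operatorname{Var}(g|x_{-j})\le C\eta^{-a}T^2\mathcal E+2P_f(G^c).$$

Suppose now that $Ef=0$ and $\mathcal E<T^{-a/2-4}$. By (10), the right side of (13) is $\lesssim T^{1-\min(a,3/2)}$, which tends to zero for small $c$. The left side equals $P_f(G)-(E[f1_{G^c}])^2/P(G)$, which tends to one by (10) and (11). This contradiction proves the bound on the gap.

Finally, the chain of allocations is reversible and positive semi-definite, and it has the same gap as $K$. After $n$ steps from $s$, its total variation distance from stationarity is at most $P(s)^{-1/2}(1-\operatorname{gap}(K))^n$. Since $k_t\le1$,

$$P(s)\ge\underline k^T\big(a/(am+T)\big)^T\ge\big(\underline k/(2T)\big)^T.$$

The first iteration produces some $s$, and drawing $\theta$ given $s$ cannot increase the distance. This proves (2). □

**Lemma 1.** *The inequalities (4) hold.*

**Proof.** Given $(x_{-j},\omega_j)$, the count $T_j$ has probabilities $p_n\propto\Gamma(a+n)\sigma_n(u)$ for $0\le n\le T$, where $\sigma_n$ is the elementary symmetric polynomial of degree $n$. By Newton's inequalities, $n!\,\sigma_n(u)$ is log-concave in $n$. So is $\Gamma(a+n)/n!$, because $a>1$. Hence $(p_n)$ is unimodal, and for $0\le n<T$,

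$$\Big(\sum_{i\le n}p_i\Big)\Big(\sum_{i>n}p_i\Big)\le Tp_n.\tag{14}$$

Let $f_n$ and $v_n$ be the mean and variance of $f$ when $w_j\sim\text{Gamma}(a+n,1)$. The likelihood ratio of the next Gamma law to this one is $w_j/(a+n)$, which has variance $1/(a+n)\le1$. By the Cauchy–Schwarz inequality, $(f_{n+1}-f_n)^2\le v_n$. With (14),

$$\sum_{i<i'}p_ip_{i'}(f_i-f_{i'})^2\le T\sum_{n<T}(f_{n+1}-f_n)^2\sum_{i\le n<i'}p_ip_{i'}\le T^2\sum_np_nv_n.$$

Thus $\operatorname{Var}(f|x_{-j},\omega_j)\le(1+T^2)\sum_np_nv_n$. The expectation of the last sum is $E\operatorname{Var}(f|x_{-j},\omega_j,s)\le\mathcal E$.

The first term of $e_j/Z_j$ has expectation $E\operatorname{Var}(f|x_{-j},\omega_j)$. Since $P(T_j=0|x_{-j})=1/Z_j$, the second has expectation $E[1\{T_j=0\}\operatorname{Var}(f|x_{-j},s)]\le\mathcal E$. □

**Lemma 2.** *Fix $\kappa>0$ and put $M=T^{\kappa/8}$. Let $\nu_W$ be any probability measure, and let $2\le m\le T$. Suppose that $\Phi$ takes values in a subspace $V\subset\mathbb R^T$, with $\dim V\le M^{1/2}$ and $\|\Phi\|_\infty\le M^{-4}T^{-1/2}$. Then, for $T$ above a bound that depends only on $\kappa$, the measure (12) satisfies*

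$$\operatorname{Var}_{\tilde P}g\le2\sum_jE_{\tilde P}\operatorname{Var}_{\tilde P}(g|x_{-j})\qquad\text{for all }g\in L^2(\tilde P).$$

**Proof.** Fix all but $n\ge2$ coordinates, and let $\mu$ be the conditional law of the rest, labeled $x_1,\dots,x_n$. We show that, uniformly in the conditioning,

$$\operatorname{Var}_\mu\sum_jh_j(x_j)\le(1+\delta)\sum_j\operatorname{Var}_\mu h_j(x_j),\qquad \delta=O(1/M).\tag{15}$$

*Centering.* Let $v_0$ be the sum of $\Phi$ over the fixed coordinates. For $z\in V$, let $\nu_z\propto\exp\{-\nabla\Psi(v_0+nz)'\Phi\}\,\nu_W$. The map $z\mapsto\int\Phi\,d\nu_z$ is continuous and sends the Euclidean ball of radius $M^{-4}$ in $V$ into itself. By Brouwer's theorem it has a fixed point $z$.

Write $E_*$ for expectation under $\nu_z^{\otimes n}$, and put $v=v_0+nz$ and $S=\sum_j(\Phi(x_j)-z)$. Then $\mu\propto e^{-Q_1}\nu_z^{\otimes n}$, where

$$Q_1=\Psi(v+S)-\Psi(v)-\nabla\Psi(v)'S\ge0.$$

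Let $Q_0=S'\nabla^2\Psi(v)S/2$. Since $\log\psi''$ is 8-Lipschitz, $Q_1$ is within a factor $e^{8\|S\|_\infty}$ of $Q_0$. Separating the cases $Q_0\le M$ and $Q_0>M$ gives

$$|e^{-Q_1}-e^{-Q_0}|\le CM^{-1}e^{-Q_0}+e^{-M/2}+1\{\|S\|_\infty>M^{-2}\}.\tag{16}$$

By Hoeffding's inequality, the last event has $\nu_z^{\otimes n}$-probability at most $2Te^{-M^4/8}$, even conditionally on any one coordinate.

*The quadratic model.* The vectors $\zeta_j=\nabla^2\Psi(v)^{1/2}(\Phi(x_j)-z)$ are centered, have norm at most $8M^{-4}$, and lie in a subspace of dimension $\dim V$. Let $\xi$ be standard normal in that subspace. Then

$$e^{-Q_0}=E_\xi\exp\Big(i\sum_j\xi'\zeta_j\Big).$$

Put $v_\xi=E_*(\xi'\zeta_1)^2$ and $Z=E_\xi e^{-nv_\xi/2}$. We have $Z=\det(I+nE_*\zeta_1\zeta_1')^{-1/2}\ge T^{-\dim V}=e^{-o(M)}$.

Normalize the $h_j$ so that $E_*h_j=0$ and $\sum_jE_*h_j^2=1$. Put $X=\sum_jh_j(x_j)$. Let $h=\sum_jh_j$, regarded as a function of one coordinate, so that $E_*h^2\le n$. For a function $\varphi$ of one coordinate write $\hat\varphi=E_*[\varphi(x_1)e^{i\xi'\zeta_1}]$. By independence,

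$$E_*[X^2e^{-Q_0}]=E_\xi\Big[\hat1^{\,n-1}\sum_j\widehat{h_j^2}+\hat1^{\,n-2}\Big(\hat h^2-\sum_j\hat h_j^2\Big)\Big].\tag{17}$$

The integrand has modulus at most $3T|\hat1|^{n-2}$. The event $\|\xi\|^2>M$ has probability at most $2^{\dim V/2}e^{-M/4}$. Outside it, $|\xi'\zeta_1|\le8M^{-7/2}$, and hence

$$\log\hat1=-\tfrac12v_\xi\big(1+O(M^{-7/2})\big).$$

If in addition $nv_\xi>M$, then $|\hat1|^{n-2}\le2e^{-M/3}$. These two regions contribute $o(Z/M)$ to (17).

On the remaining region, both $\hat1^{\,n-1}$ and $\hat1^{\,n-2}$ equal $e^{-nv_\xi/2}(1+O(M^{-5/2}))$. Taylor expansion and the Cauchy–Schwarz inequality give

$$\sum_j\widehat{h_j^2}=1+O(M^{-7/2}),\qquad \sum_j|\hat h_j|^2\le v_\xi=O(M^{-7}),\qquad \hat h=i\beta+O(M^{-3}).$$

Here $\beta=E_*[h(x_1)\xi'\zeta_1]$ is real, and $\beta^2\le nv_\xi\le M$. The integrand in (17) therefore equals $e^{-nv_\xi/2}(1-\beta^2+O(1/M))$. The only large term, $-\beta^2$, is non-positive. Consequently,

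$$E_*[X^2e^{-Q_0}]\le Z(1+O(1/M)).$$

The same estimates show that, uniformly in $x_1$,

$$E_*[e^{-Q_0}|x_1]=E_\xi\big[e^{i\xi'\zeta_1}\hat1^{\,n-1}\big]=Z(1+O(1/M)).$$

By (16) and $X^2\le n\sum_jh_j(x_j)^2$, both conclusions also hold with $Q_1$ in place of $Q_0$. Hence $E_\mu X^2\le1+O(1/M)$, and each marginal of $\mu$ has density $1+O(1/M)$ with respect to $\nu_z$. The latter gives $\sum_j\operatorname{Var}_\mu h_j\ge1-O(1/M)$. This proves (15).

*Local to global.* Take $h_j=E_\mu(g|x_j)$. Since $\sum_j\operatorname{Var}_\mu h_j=\operatorname{Cov}_\mu(g,\sum_jh_j)$, (15) and the Cauchy–Schwarz inequality give $\sum_j\operatorname{Var}_\mu h_j\le(1+\delta)\operatorname{Var}_\mu g$. Equivalently,

$$\frac1n\sum_jE_\mu\operatorname{Var}_\mu(g|x_j)\ge\frac{n-1-\delta}{n}\operatorname{Var}_\mu g.$$

Apply this for $n=m,m-1,\dots,2$, each time fixing one more uniformly chosen coordinate. We obtain

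$$\sum_jE_{\tilde P}\operatorname{Var}_{\tilde P}(g|x_{-j})\ge\prod_{n=2}^m\Big(1-\frac\delta{n-1}\Big)\operatorname{Var}_{\tilde P}g.$$

The product exceeds $1/2$ for large $T$, because $\delta\log T\to0$. □

### A.2. Normal kernels

**Proof** (Corollary 1). Note that $a>d_\omega-1\ge1$. For $\|y\|\le L$, the function $\log\phi(y;\cdot)$ is $CL^2$-Lipschitz on $\Omega_L$ and is bounded by $CL^3$ in absolute value. In particular, $\underline k\ge e^{-CL^3}$.

The set $\Omega_L$ is convex, has diameter at most $CL$, and has volume bounded below. Shrinking it toward $\omega$ by the factor $\epsilon/(CL^3)$ shows that

$$\pi\{\omega':\rho(\omega,\omega')\le\epsilon\}\ge\epsilon^{d_\omega}L^{-C},\qquad 0<\epsilon\le1.\tag{18}$$

Let $\tilde k_t$ be the Taylor polynomial of the exponential function of degree $N=\lceil C(L^3+\log T)\rceil$, evaluated at $\log k_t$. For $C$ large, $|\tilde k_t-k_t|\le T^{-2}$. It is a polynomial of degree at most $2N$ in $(y_t,\log\sup_\omega\phi(y_t;\omega))$, with coefficients that depend only on $\omega$. So $\tilde k$ takes values in a subspace of dimension at most $(2N+1)^{d+1}$.

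In case (a), choose $b>d_\omega/2$ satisfying (1). Conditions 1, 2 and 3(i) then hold for large $T$. In case (b), choose $b>d_\omega/2$ and $\gamma<1$ satisfying (1), which is possible because $a+1>d_\omega$. If $c_1$ is small enough, then $m\ge T^\gamma$ and conditions 1, 2 and 3(ii) hold for large $T$.

In both cases, (2) bounds the logarithm of the distance after $n\ge T^{a/2+6}$ iterations by $CT(L^3+\log T)+1-T^2$. This is at most $-T$ for large $T$. □

**Proof** (Corollary 2). There are finitely many discrete outcomes. For each of them, the kernel is positive and continuously differentiable in $\omega$ and in the continuous part $y_c$. By compactness, $\log\phi$ is bounded and Lipschitz. Hence (18) and condition 3(i) hold as before.

Adding $iv$ to $y_c$ multiplies the modulus of the normal density by at most $e^{L\|v\|^2/2}$. The kernel is therefore entire in $y_c$ and is bounded on every complex polydisc, uniformly in $\omega$. By Cauchy's estimates, its Taylor polynomial in $y_c$ of degree $C\log T$ has error at most $T^{-3}$ on $\|y_c\|\le L$. This gives condition 2 with dimension $O((\log T)^d)$. □

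**Proof** (Theorem 2). Let $\delta=b+a/2-\gamma(a+1)>0$. Choose an even $N\ge4$ with $\delta(N-2)>r+1$. Positive constants $c'$ and $C$ may depend on $N$.

Let $z_1,\dots,z_N$ be equally spaced points on the unit circle, and let the data consist of $T/N$ copies of each. Put $\omega^i=(z_i,I)$. The Gaussian kernel matrix $A=(\phi(z_i;\omega^{i'}))_{i,i'}$ is positive definite. All its rows have the same average $\bar\phi$. Pairing opposite points shows that $2\pi\bar\phi\in[e^{-1},e^{-1}\cosh1]\subset(0.36,0.57)$.

Put $\omega^0=(0,hI)$. Its density at every data point is $\phi_0=he^{-h/2}/(2\pi)$. The function $he^{-h/2}$ is below $0.23$ at $h=1/4$ and above $0.60$ at $h=1$. For large $T$ we can therefore choose $h\in[1/4,1]$ with

$$\bar\phi/\phi_0=1+\tau,\qquad \tau=am/T+T^{-1/2}.$$

Give each of $\omega^1,\dots,\omega^N$ prior probability $T^{-b}$, and give $\omega^0$ the rest. Conditions 1, 2 and 3(i) hold with a constant $R$.

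Let $J$ be the number of components different from $\omega^0$. Let $\beta_i$ be the total mixing probability on $\omega^i$, and put $\boldsymbol\beta=(\beta_1,\dots,\beta_N)'$ and $\beta=\sum_{i=1}^N\beta_i$. Relative to the case $J=0$, the likelihood is $\prod_i\ell_i^{T/N}$, where

$$\ell_i=1+\tau\beta+\big[A(\boldsymbol\beta-\beta\mathbf 1/N)\big]_i/\phi_0.$$

The $\ell_i$ are positive and bounded, and their average is $1+\tau\beta$.

*Incomplete rings.* If $J<N$, some $\beta_i$ is zero, so $\|A(\boldsymbol\beta-\beta\mathbf 1/N)\|\ge c'\beta$. By strong concavity of the logarithm on bounded intervals, the relative likelihood is at most $\exp(T\tau\beta-c'T\beta^2)$.

For $1\le l<N$, the prior odds of $J=l$ against $J=0$ are at most $C(mT^{-b})^l$. Given $J=l$, the prior of $\beta$ is Beta$(al,a(m-l))$, with density at most $Cm^{al}\beta^{al-1}e^{-am\beta}$. Therefore

$$\frac{P(J=l)}{P(J=0)}\le C(m^{a+1}T^{-b})^l\int_0^\infty\beta^{al-1}e^{\sqrt T\beta-c'T\beta^2}d\beta\le CT^{-\delta l}.\tag{19}$$

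*The complete ring.* Put $\beta_*=\min\{1/4,\sqrt T/(4am)\}$. Consider configurations with one component at each of $\omega^1,\dots,\omega^N$ and with $\beta_i\in[\beta_*/N,\beta_*/N+1/T]$. On them, $\ell_i=1+\tau\beta_*+O(1/T)$, and the Dirichlet density of $\boldsymbol\beta$ is at least $T^{-C}(1-\beta_*)^{am}$. Since $T\tau^2/2\le am$ for large $T$,

$$\begin{aligned}\log\frac{P(J=N)}{P(J=0)}&\ge T\log(1+\tau\beta_*)+am\log(1-\beta_*)-C\log T\\&\ge\sqrt T\beta_*-2am\beta_*^2-C\log T\ \ge\ \tfrac12\sqrt T\beta_*-C\log T.\end{aligned}$$

This tends to infinity, because $\gamma<1$. With (19), it shows that $P(J\le N-2)\to0$.

*The bottleneck.* The function $f=1\{J\le N-2\}$ is label invariant, and $\operatorname{Var}f\ge P(J=0)/2$ for large $T$. Given $s$, the count $J$ is a sum of $m$ independent Bernoulli variables and is therefore unimodal. As in (14), $\operatorname{Var}(f|s)\le mP(J=N-2|s)$. By (19),

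$$\mathcal E(f)/\operatorname{Var}f\le CT^{1-\delta(N-2)}\le T^{-r}.\qquad\square$$

**Proof** (Theorem 3). The argument uses a bounded transformation of likelihood ratios, as in consistency proofs for the nonparametric maximum likelihood estimator (Pfanzagl, 1988).

By Markov's inequality, $\|y_t\|>L$ has probability at most $CT^{-2}$. We may thus assume that $\max_t\|y_t\|\le L$, at a cost $O(1/T)$. By Corollary 1(b), we may also replace $\theta^n$ with a posterior draw $\theta$.

Outside an event of posterior probability $O(T^{-1/2})$, (11) and Chebyshev's inequality give $\bar D(x)\le1$ and $|w|\le T+am+T^{3/4}$. Since $D(\omega;x)=|w|^{-1}\sum_t\phi(y_t;\omega)/p(y_t|\theta)$, every mixture $g$ of normals from $\Omega_L$ then satisfies

$$\frac1T\sum_t\frac{g(y_t)}{p(y_t|\theta)}\le1+CT^{-c_1}.\tag{20}$$

Take $g$ to be the convolution of $N(0,L^{-1}I)$ with $f_0$ conditioned on $\|y\|\le L$. Then $\|g-f_0\|_1\le\Delta_T+CT^{-2}$.

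Let $\chi(u)=4/(1+u)^2$. For $u>0$ we have $\chi(u)\le\min(4,1/u)$ and

$$\chi(u)-(2-u)=\frac{(u-1)^2(u+2)}{(1+u)^2}\ge\frac{(u-1)^2}{1+u}.$$

Write $p=p(\cdot|\theta)$ and $\chi_\theta=\chi(p/g)$. By the Cauchy–Schwarz inequality,

$$\int g\chi_\theta-1\ge\int\frac{(p-g)^2}{p+g}\ge\frac12\|p-g\|_1^2.\tag{21}$$

On $\|y\|\le L$ we have $g\ge e^{-CL^3}$. The functions $\chi_\theta1\{\|y\|\le L\}$ are therefore Lipschitz in $\theta$ with constant $me^{CL^3}$. They have a $1/T$-net in the supremum norm whose log cardinality is at most $Cm(L^3+\log T)\le CT^{1-c_1/2}$. Let $\varepsilon_T$ be the largest absolute difference between their sample means and their means under $f_0$. Hoeffding's inequality gives $\mathbb E\varepsilon_T\le CT^{-c_1/4}$.

Since $\chi_\theta\le g/p$, (20) bounds the sample mean of $\chi_\theta$ by $1+CT^{-c_1}$. With (21),

$$\tfrac12\|p-g\|_1^2\le CT^{-c_1}+\varepsilon_T+4\Delta_T.$$

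Take square roots and expectations, and apply the triangle inequality. □

## References

Alev, V.L., Lau, L.C., 2020. Improved analysis of higher order random walks and applications. In: Proceedings of the 52nd ACM Symposium on Theory of Computing.

Anari, N., Liu, K., Oveis Gharan, S., 2020. Spectral independence in high-dimensional expanders and applications to the hardcore model. In: Proceedings of the 61st IEEE Symposium on Foundations of Computer Science.

Ascolani, F., Manildo, P., Zanella, G., 2026. A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

Celeux, G., Hurn, M., Robert, C.P., 2000. Computational and inferential difficulties with mixture posterior distributions. Journal of the American Statistical Association 95, 957–970.

Chewi, S., Nitanda, A., Zhang, M.S., 2024. Uniform-in-N log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint.

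Diebolt, J., Robert, C.P., 1994. Estimation of finite mixture distributions through Bayesian sampling. Journal of the Royal Statistical Society, Series B 56, 363–375.

Geweke, J., 2007. Interpretation and inference in mixture models: simple MCMC works. Computational Statistics and Data Analysis 51, 3529–3550.

Lindsay, B.G., 1983. The geometry of mixture likelihoods: a general theory. The Annals of Statistics 11, 86–94.

Liu, J.S., Wong, W.H., Kong, A., 1994. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika 81, 27–40.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., Wu, D.X., 2024. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In: Proceedings of the 65th IEEE Symposium on Foundations of Computer Science.

Mou, W., Ho, N., Wainwright, M.J., Bartlett, P.L., Jordan, M.I., 2019. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

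Norets, A., Pelenis, J., 2012. Bayesian modeling of joint and conditional distributions. Journal of Econometrics 168, 332–346.

Pfanzagl, J., 1988. Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. Journal of Statistical Planning and Inference 19, 137–158.

Posterior sampling in Gaussian mixture models beyond the clusterability threshold, 2026. arXiv:2612.29319.

Rousseau, J., Mengersen, K., 2011. Asymptotic behaviour of the posterior distribution in overfitted mixture models. Journal of the Royal Statistical Society, Series B 73, 689–710.

Tosh, C., Dasgupta, S., 2014. Lower bounds for the Gibbs sampler over mixtures of Gaussians. In: Proceedings of the 31st International Conference on Machine Learning.

Wang, S., 2024. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.
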